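# Optimal Width of One-Hidden-Layer Networks on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the number of neurons that one hidden layer needs to compute an arbitrary Boolean function. We show by construction that every $f:\{0,1\}^n\to\{0,1\}$ is computed exactly by a one-hidden-layer ReLU or threshold network of width $\mathcal O(2^n/n^2)$. This is optimal up to a constant, whereas the best earlier bound known to us is $\mathcal O(2^n/n)$. The construction also closes a gap left by Aaronson, Groenland, Grzesik, Johnston, and Kielak. Every subset of the cube can be covered exactly by $(4+o(1))2^n/n^2$ hyperplanes, and for almost every subset the least number is $(1+o(1))2^n/n^2$. More generally, one-hidden-layer networks of any width $N\ge2$ have VC-dimension $\Theta(\min\{nN\log N,\,2^n\})$ on Boolean inputs.

## 1 Introduction

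The amount of data that a neural network can store has been studied through circuit size [10, 13], memorization [4, 19], Vapnik–Chervonenkis (VC) dimension [3, 11, 15], and approximation rates [18, 20]. Counting shows that a ReLU or threshold network of fixed depth and width $N$ stores $\mathcal O(\log N)$ bits per weight.

Shen, Yang, and Zhang [18] showed that this logarithm can be attained when approximating continuous functions. They cut the data into words of about $\log N$ bits. Such words are so few that the width can afford a separate linear piece for each of them, and so a single weight can carry a whole word. Their networks have at least 29 hidden layers, several of which decode the words. We ask whether the same gain is possible with one hidden layer, where no decoding can take place.

On the cube $Q_n=\{0,1\}^n$ this is an old question. Without a depth restriction, the hardest Boolean functions need $\Theta(\sqrt{2^n/n})$ threshold gates [10, 13]. With one hidden layer, counting gives the lower bound $\Omega(2^n/n^2)$; see, e.g., [8]. The known constructions [1, 4] treat $\mathcal O(n)$ points per neuron and give width $\mathcal O(2^n/n)$.

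The same gap occurs in combinatorial geometry. For $B\subseteq Q_n$, the *exact cover number* $\operatorname{ec}(B)$ is the least number of affine hyperplanes whose union meets $Q_n$ precisely in $B$. Alon and Füredi [2] proved that $\operatorname{ec}(Q_n\setminus\{0\})=n$, and explicit sets with exponential exact cover number are given in [5]. Aaronson, Groenland, Grzesik, Johnston, and Kielak [1] placed $\max_B\operatorname{ec}(B)$ between constant multiples of $2^n/n^2$ and $2^n/n$, and left its order open.

We close both gaps. Let $\sigma(t)=\max\{0,t\}$ and $\theta(t)=\mathbb 1_{\{t\ge0\}}$. For $\varrho\in\{\sigma,\theta\}$, a *$\varrho$-network of width $N$* is a function

$$\phi(x)=c_0+\sum_{j=1}^Nc_j\,\varrho(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^n,\quad b_j,c_j\in\mathbb R .$$

"Almost every" means all but a fraction tending to zero as $n\to\infty$.

**Theorem 1.1.** *Every $f:Q_n\to\{0,1\}$ coincides on $Q_n$ with a $\varrho$-network of width at most*

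$$(4C+o(1))\,\frac{2^n}{n^2},$$

*where $C=3$ for $\varrho=\sigma$ and $C=2$ for $\varrho=\theta$. For almost every $f$, width $(C+o(1))2^n/n^2$ suffices.*

Together with the lower bound in Section 2.3, this gives the exact order.

**Corollary 1.2.** *The least width with which $\varrho$-networks compute all Boolean functions of $n$ variables is $\Theta(2^n/n^2)$, with or without a threshold at the output. In particular, the hardest Boolean functions need $\Theta(2^n/n^2)$ gates in threshold circuits of depth two.*

For exact covers we also find the leading constant for typical sets.

**Theorem 1.3.** *We have*

$$(1-o(1))\,\frac{2^n}{n^2}\ \le\ \max_{B\subseteq Q_n}\operatorname{ec}(B)\ \le\ (4+o(1))\,\frac{2^n}{n^2}.$$

*Moreover, $\operatorname{ec}(B)=(1+o(1))2^n/n^2$ for almost every $B\subseteq Q_n$.*

Our contributions fall into three groups.

1. **Upper bound.** We improve the known bounds for networks and for exact covers by a factor of order $n$. Each weight thus carries $\Theta(\log N)$ bits of the truth table.
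2. **Optimality.** The standard counting bounds, reproved in Section 2.3, are attained up to a constant. For exact covers of typical sets they are attained up to a factor $1+o(1)$.
3. **Arbitrary width.** Theorem 2.5 gives the order of the VC-dimension on $Q_n$ for all $n$ and $N$. Maass [11] proved that the VC-dimension can be superlinear in the number of weights for two hidden layers and Boolean inputs. Sakurai [15] did so for one hidden layer and real inputs. The case of one hidden layer and Boolean inputs was raised in [12].

Several ingredients come from earlier work. Tabulating all short words, the idea we take from [18], has precursors in Lupanov's circuit synthesis [9] and in [20]. The partition of a cube into Hamming spheres is classical and underlies the upper bound in [1]. Lemma 4.3 adapts an argument of Odlyzko [14], and the product set in Section 2.4 is in the spirit of [11, 15]. The new steps are a dictionary of long words on few coordinates (Proposition 3.1), and a way to address many occurrences of one word by a single hyperplane (Proposition 3.2(i)).

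Section 2 deduces the results above from a partition theorem, Theorem 2.1, and then treats optimality and arbitrary width. Section 3 derives Theorem 2.1 from two propositions, which are proved in Section 4. Section 5 lists the remaining questions.

## 2 Theoretical analysis

### 2.1 Notations

- Logarithms have base 2. The unit vectors are $e_1,e_2,\dots$, and $\oplus$ is coordinatewise addition modulo 2.
- The restriction of $x$ to a set $I$ of coordinates is $x|_I$. A set $U\subseteq Q_k$ *shatters* $I$ if $\{u|_I:u\in U\}=\{0,1\}^I$.
- A nonempty set $F\subseteq Q_k$ is a **flat** if $\operatorname{aff}(F)\cap Q_k=F$, where $\operatorname{aff}$ is the real affine hull.
- $\operatorname{fl}(B)$ is the least number of pairwise disjoint flats with union $B$. We set $\operatorname{fl}(\emptyset)=0$.
- $\operatorname{VC}_\varrho(n,N)$ is the largest size of a set $X\subseteq Q_n$ all of whose subsets have the form $\{x\in X:\phi(x)>0\}$, with $\phi$ a $\varrho$-network of width $N$.

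We use three standard facts.

- **(F1) Sauer–Shelah lemma** [16, 17]. If $U\subseteq Q_k$ and $|U|>\sum_{i<m}\binom ki$, then $U$ shatters a set of $m$ coordinates. Also, $\sum_{i\le D}\binom ki\le(ek/D)^D$ for $0<D\le k$.
- **(F2)** [3, Chapter 3]. Let $g$ range over a linear space of real functions on $M$ points, of dimension at most $D\le M$. Then there are at most $(eM/D)^D$ sets $\{g>0\}$. The same holds for the sets $\{g\ge0\}$.
- **(F3) Erdős–Littlewood–Offord inequality** [6]. Let $\lambda_1,\dots,\lambda_t$ be nonzero reals and $\xi_1,\dots,\xi_t$ independent uniform bits. Then $\sum_j\lambda_j\xi_j$ takes any given value with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}$. For $t\ge3$ this is at most $\min\{3/8,\,t^{-1/2}\}$.

### 2.2 Proofs of the upper bounds in Theorems 1.1 and 1.3

Both bounds rest on the following theorem, whose proof occupies Section 3.

**Theorem 2.1.**

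(i) *Every $B\subseteq Q_n$ satisfies $\operatorname{fl}(B)\le(4+o(1))2^n/n^2$.*

(ii) *Almost every $B\subseteq Q_n$ satisfies $\operatorname{fl}(B)\le(1+o(1))2^n/n^2$.*

A flat costs only one equation, whatever its codimension.

**Lemma 2.2.** *For every flat $F\subseteq Q_n$ there is an affine function $h_F$ with integer coefficients such that $F=\{x\in Q_n:h_F(x)=0\}$.*

*Proof.* If $F=Q_n$, take $h_F=0$. Otherwise $\operatorname{aff}(F)$ is the common zero set of affine functions $h_1,\dots,h_c$ with integer coefficients. Choose an integer $M$ larger than all values of $|h_1|,\dots,|h_c|$ on $Q_n$, and put $h_F=\sum_iM^{i-1}h_i$. This function vanishes on $F$.

For $x\in Q_n\setminus F$, let $i$ be the least index with $h_i(x)\neq0$. Then $h_F(x)/M^{i-1}\equiv h_i(x)\not\equiv0\pmod M$, so $h_F(x)\ne0$. ∎

*Proof of Theorem 1.1 and of the upper bounds in Theorem 1.3.* For every integer $t$,

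$$\mathbb 1_{\{t=0\}}=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\theta(t)-\theta(t-1).\tag{2.1}$$

If $B$ is the disjoint union of flats $F_1,\dots,F_J$, then $\mathbb 1_B=\sum_j\mathbb 1_{\{h_{F_j}=0\}}$ on $Q_n$. Hence $\mathbb 1_B$ coincides on $Q_n$ with a $\varrho$-network of width $C\operatorname{fl}(B)$.

If $B\ne Q_n$, every $h_{F_j}$ is nonconstant and defines a hyperplane, so $\operatorname{ec}(B)\le\operatorname{fl}(B)$. Also $\operatorname{ec}(Q_n)=2$. Theorem 2.1 now gives all the upper bounds. ∎

### 2.3 Optimality

We first count the sets that a network can cut out.

**Lemma 2.3.** *Let $W=N(n+1)+1$, and let $X\subseteq\mathbb R^n$ have $M\ge W$ points. As $\phi$ ranges over the $\varrho$-networks of width $N$, the number of sets $\{x\in X:\phi(x)>0\}$ is at most*

$$\Big(\frac{eM}{n+1}\Big)^{N(n+1)}\Big(\frac{eM}{W}\Big)^{W}.$$

*Proof.* By (F2), the first factor bounds the number of choices of the $N$ sets $H_j=\{x\in X:w_j\cdot x+b_j\ge0\}$. Once these are fixed, $\phi|_X$ lies in the span of the $W$ functions $1$, $\mathbb 1_{H_j}$, and $x_i\mathbb 1_{H_j}$. A second use of (F2) gives the second factor. ∎

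The next theorem completes the proofs of Corollary 1.2 and Theorem 1.3.

**Theorem 2.4.** *Fix $\delta\in(0,1)$ and let $N=\lfloor(1-\delta)2^n/n^2\rfloor$. For almost every $B\subseteq Q_n$, we have $\operatorname{ec}(B)>N$, and no $\varrho$-network $\phi$ of width $N$ satisfies $B=\{x\in Q_n:\phi(x)>0\}$.*

*Proof.* A hyperplane meets $Q_n$ in the empty set or in a flat determined by at most $n$ of its points. So at most $(2^{n^2}+1)^N=2^{(1-\delta+o(1))2^n}$ sets satisfy $\operatorname{ec}(B)\le N$.

For networks, apply Lemma 2.3 with $M=2^n$ and $W=\Theta(2^n/n)$. The logarithm of the number of sets is at most

$$Nn(n+1)+\mathcal O(2^n\log n/n)=(1-\delta+o(1))2^n .$$

Both counts are a vanishing fraction of $2^{2^n}$. ∎

### 2.4 Networks of arbitrary width

The logarithmic gain persists at every width, until the whole cube is shattered.

**Theorem 2.5.** *For $\varrho\in\{\sigma,\theta\}$, $n\ge1$, and $N\ge2$,*

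$$\operatorname{VC}_\varrho(n,N)=\Theta\big(\min\{nN\log N,\ 2^n\}\big),$$

*with absolute constants.*

*Proof.* Let $W=N(n+1)+1$. If $M=yW$ points are shattered and $y\ge1$, Lemma 2.3 gives $2^y\le(2eNy)^2$. Hence $y=\mathcal O(\log N)$. Since also $M\le2^n$, the upper bound follows.

One neuron shatters $\{e_1,\dots,e_n\}$. For the lower bound we may therefore assume that both $n$ and $N$ exceed a large absolute constant. Put $a=\lfloor\log(N/3)\rfloor$. By Section 2.2, width $N$ suffices to compute $\mathbb 1_B$ whenever $\operatorname{fl}(B)\le2^a$.

**Case 1: $a\le n/2$.** Put $k=\lfloor n/4\rfloor$ and $s=\lfloor a/2\rfloor$, and let

$$X=\{e_1,\dots,e_k\}\times Q_a\times\{e_1,\dots,e_s\}\subseteq Q_{k+a+s}.$$

We view $X$ as a subset of $Q_n$ by appending zeros. For $v\in Q_a$, let $T_v=\{e_j:j\le s,\ v_j=1\}$. Choose permutations $\pi_1,\dots,\pi_k$ of $Q_a$ that preserve the last $a-s$ bits, and define

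$$B=\bigcup_{v\in Q_a}\big\{(e_i,\pi_i(v)):1\le i\le k\big\}\times T_v .$$

This union is disjoint, and its nonempty terms are flats by Lemma 4.1 below. Thus $\operatorname{fl}(B)\le2^a$.

The section of $B$ over $(e_i,v')$ determines the first $s$ bits of $\pi_i^{-1}(v')$, so $B$ determines the permutations. Using $m!\ge m^{m/2}$, we obtain

$$\big((2^s)!\big)^{k2^{a-s}}\ge2^{ks2^a/2}=2^{|X|/2}$$

different subsets of $X$. Since $(10e)^{1/10}<2^{1/2}$, fact (F1) shows that they shatter more than $|X|/10=\Omega(nN\log N)$ points.

**Case 2: $a>n/2$.** Let $n_1=\lfloor a+2\log a\rfloor-3$. Then $n_1\ge a$ and $5\cdot2^{n_1}/n_1^2\le2^a$. The function $2^t/t^2$ increases for $t\ge3$. By Theorem 2.1(i), a subcube of dimension $\min\{n,n_1\}$ is therefore shattered. Finally, $2^{n_1}\ge2^aa^2/16=\Omega(nN\log N)$. ∎

## 3 Proof of Theorem 2.1

### 3.1 Key ideas of proving Theorem 2.1

Write $x=(u,z)\in Q_k\times Q_\ell$, where $k+\ell=n$ and $\ell=o(n)$. We regard $B$ as a table whose row at the address $u$ is $B_u=\{z:(u,z)\in B\}$. The construction has three stages.

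1. Cut each row into *words*. A word is a flat of $Q_\ell$ taken from a fixed dictionary $\mathcal D$, and on average it accounts for about $\gamma n$ entries of the row.
2. For each word $P\in\mathcal D$, collect the addresses of the rows that use $P$.
3. Divide these addresses into flats $F$ of $r$ points each. Every product $F\times P$ is then a flat contained in $B$.

The first stage produces about $2^n/(\gamma n)$ occurrences of words, and the third divides this number by $r$. As in [18], the words are short enough that each possible word can be given its own part of the network. The difference is in what the weights store. There a weight stores a word, which later layers decode. Here a neuron is assigned to a word, and its weights store addresses at which that word occurs.

The first proposition supplies a dictionary of essentially the least possible size, while leaving almost all coordinates for the address.

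**Proposition 3.1.** *Fix $\gamma\in(0,1)$. For all large $n$, there are an integer $\ell=\mathcal O(n^{2/3})$ and a family $\mathcal D$ of flats of $Q_\ell$ with $|\mathcal D|\le2^{\gamma n+o(n)}$, such that every subset of $Q_\ell$ is a disjoint union of at most*

$$K=(1+o(1))\,\frac{2^\ell}{\gamma n}$$

*members of $\mathcal D$.*

The second proposition supplies flats of addresses. Its first part needs no assumption on the structure of the address set.

**Proposition 3.2.** *There is a function $\eta(k)=o(k)$ such that the following hold for all large $k$ and all integers $r\ge1$.*

(i) *Every $U\subseteq Q_k$ with $|U|\ge2^{r+\eta(k)}$ contains a flat of exactly $r$ points.*

(ii) *If $r\le k-\eta(k)$, a uniformly random $r$-element subset of $Q_k$ is a flat with probability at least $1-k^{-3}$.*

### 3.2 Construction of final network

Given $\gamma$, take $\ell$, $\mathcal D$, and $K$ from Proposition 3.1, and let $k=n-\ell$. For each $A\subseteq Q_\ell$, fix a partition $\mathcal P(A)\subseteq\mathcal D$ of $A$ with at most $K$ members. For $B\subseteq Q_n$ and $P\in\mathcal D$, define

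$$U_P=\{u\in Q_k:P\in\mathcal P(B_u)\}.$$

Then $B$ is the disjoint union of the sets $U_P\times P$, and

$$\sum_{P\in\mathcal D}|U_P|\le2^kK=(1+o(1))\,\frac{2^n}{\gamma n}.\tag{3.1}$$

Suppose that each $U_P$ is partitioned into a family $\mathcal F_P$ of flats. Products of flats are flats by Lemma 4.1, so

$$\operatorname{fl}(B)\le\sum_{P\in\mathcal D}|\mathcal F_P|.\tag{3.2}$$

The corresponding network is

$$\phi(u,z)=\sum_{P\in\mathcal D}\ \sum_{F\in\mathcal F_P}\psi\big(h_{F\times P}(u,z)\big),$$

where $\psi$ is the combination of three ReLU neurons or two threshold neurons in (2.1). It remains to choose the partitions $\mathcal F_P$.

### 3.3 Detailed proof

Fix $\delta\in(0,1/4)$.

**Step 1: Arbitrary sets.** Take $\gamma=1/2$ and $r=\lfloor(1/2-\delta)n\rfloor$. By Proposition 3.2(i), we can remove flats of $r$ points from $U_P$ until fewer than $2^{r+\eta(k)}$ points remain. Each remaining point is a flat by itself. Equations (3.1) and (3.2) give

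$$\operatorname{fl}(B)\le\frac{2^kK}{r}+|\mathcal D|\,2^{r+\eta(k)}\le\frac{4+o(1)}{1-2\delta}\cdot\frac{2^n}{n^2}+2^{(1-\delta)n+o(n)}.\tag{3.3}$$

This bound is uniform in $B$, and its last term is $o(2^n/n^2)$.

**Step 2: Random sets.** Take $\gamma=1-\delta$ and $r=\lfloor(1-\delta)n\rfloor$. Then $r\le k-\eta(k)$ for large $n$.

Let $B$ be a uniformly random subset of $Q_n$. Its rows are independent and identically distributed. For fixed $P$, the events $u\in U_P$ are therefore independent and equally likely. Conditionally on its size, $U_P$ is thus a uniformly random subset of $Q_k$ of that size.

List $U_P$ in random order, and cut the list into groups of $r$ points and a remainder of fewer than $r$ points. Conditionally on $|U_P|$, each group is a uniformly random $r$-element subset of $Q_k$. Keep the groups that are flats. Split the other groups and the remainder into single points.

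Let $Z$ be the number of points in groups that are not flats, summed over all $P$. Proposition 3.2(ii) and (3.1) give $\mathbb EZ\le k^{-3}2^kK$. By Markov's inequality, $Z\le k^{-2}2^kK$ with probability at least $1-1/k$. On this event,

$$\operatorname{fl}(B)\le\frac{2^kK}{r}+\frac{2^kK}{k^2}+r|\mathcal D|\le\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{2^n}{n^2}.\tag{3.4}$$

Inequality (3.4) involves only $B$ and not the random orders. It therefore holds for a fraction at least $1-1/k$ of all sets $B$.

**Step 3: Conclusion.** Bounds (3.3) and (3.4) hold for each fixed $\delta$. Letting $\delta$ tend to zero sufficiently slowly with $n$ proves both parts of Theorem 2.1. ∎

## 4 Proofs of propositions in Section 3.1

### 4.1 Basic results of flats

**Lemma 4.1.**

(i) *An affine subspace of dimension $j$ contains at most $2^j$ points of a cube. In particular, any $2^r$ points of a cube include $r$ affinely independent points.*

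(ii) *Single points are flats, and a product of flats is a flat.*

(iii) *For $c\in Q_k$, every nonempty subset of $\{c\oplus e_1,\dots,c\oplus e_k\}$ is affinely independent and is a flat.*

(iv) *Let $u_1,\dots,u_r\in Q_k$. If the restrictions $u_1|_J,\dots,u_r|_J$ are affinely independent and form a flat of $\{0,1\}^J$, then $\{u_1,\dots,u_r\}$ is a flat.*

*Proof.* (i) The subspace projects injectively onto some $j$ coordinates.

(ii) The first claim is clear. The second follows from $\operatorname{aff}(F\times G)=\operatorname{aff}(F)\times\operatorname{aff}(G)$.

(iii) The map $x\mapsto c\oplus x$ extends to an affine bijection of $\mathbb R^k$, so we may take $c=0$. If an affine combination of unit vectors is Boolean, its coefficients lie in $\{0,1\}$ and sum to 1. It is therefore one of those unit vectors.

(iv) Suppose the affine combination $y=\sum_j\lambda_ju_j$ lies in $Q_k$. Then $y|_J=u_i|_J$ for some $i$. Affine independence forces $\lambda=e_i$, so $y=u_i$. ∎

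We call $\{c\oplus e_1,\dots,c\oplus e_s\}\subseteq Q_s$ the *star* with center $c$.

**Lemma 4.2.** *If $s$ is a power of two, then $Q_s$ can be partitioned into $2^s/s$ stars.*

*Proof.* Index the coordinates by the elements of $\mathbb F_2^{\log s}$, and put $\chi(w)=\sum_{i:w_i=1}i$. Take the stars whose centers satisfy $\chi(c)=0$. For each $w$, the equation $\chi(w\oplus e_i)=0$ has the unique solution $i=\chi(w)$. So $w$ lies in exactly one of these stars. ∎

The next lemma says that $o(k)$ random extra coordinates turn an affinely independent set into a flat.

**Lemma 4.3.** *Let $k$ be sufficiently large and $m=\lceil8k/\log k\rceil$. Let $p_1,\dots,p_r$ be affinely independent points of a cube $Q_c$, with $r\le k$. If $\tau_1,\dots,\tau_r$ are independent uniform points of $Q_m$, then $\{(p_j,\tau_j):1\le j\le r\}$ is a flat of $Q_{c+m}$ with probability at least $1-k^{-4}$.*

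*Proof.* Call $\lambda\in\mathbb R^r$ a *candidate* if $\sum_j\lambda_j=1$, $\sum_j\lambda_jp_j\in Q_c$, and $\lambda$ is not a unit vector. The candidates do not depend on the $\tau_j$. Our set fails to be a flat only if $\sum_j\lambda_j\tau_j\in Q_m$ for some candidate $\lambda$.

Fix a support $J$ of size $t\ge2$. By affine independence, different candidates with support $J$ give different cube points of $\operatorname{aff}\{p_j:j\in J\}$, none of which is a $p_j$. By Lemma 4.1(i), there are at most $2^{t-1}-t$ such candidates. In particular, there are none when $t=2$.

Now fix a candidate with support of size $t\ge3$. The $m$ coordinates of $\sum_j\lambda_j\tau_j$ are independent. By (F3), each lies in $\{0,1\}$ with probability at most $\min\{3/4,\,2t^{-1/2}\}$. Splitting the union bound at $t=\sqrt k$, the failure probability is at most

$$\sum_{t=3}^{k}\binom kt2^t\min\{3/4,\,2t^{-1/2}\}^m\le\sqrt k\,(2k)^{\sqrt k}(3/4)^m+3^k\big(2k^{-1/4}\big)^m.$$

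The first term is $2^{-\Omega(k/\log k)}$. Since $k^{-m/4}\le4^{-k}$, the second is at most $2^m(3/4)^k=2^{-\Omega(k)}$. Their sum is below $k^{-4}$ for large $k$. ∎

### 4.2 Proof of Proposition 3.1

A subset of one star accounts for only as many entries as the star has coordinates. We obtain longer words by joining $q$ occurrences of the same subset.

Let $s$ be the power of two in $(n^{2/3}/2,\,n^{2/3}]$, and put

$$q=\lfloor\gamma n/s\rfloor,\qquad a=s+\lceil\sqrt n\rceil,\qquad \ell=a+s.$$

Then $q\le2n^{1/3}$, $qs=(1-o(1))\gamma n$, and $qa\le\gamma n+\mathcal O(n^{5/6})$.

**Step 1: Define the dictionary.** Partition $Q_s$ into stars by Lemma 4.2. Let $\mathcal T$ be the family of nonempty subsets of these stars, so that $|\mathcal T|\le2^{2s}$. Define

$$\mathcal D=\{G\times T:\ G\text{ is a flat of }Q_a,\ |G|\le q,\ T\in\mathcal T\}.$$

Its members are flats by Lemma 4.1(ii) and (iii). Each $G$ can be listed as a $q$-tuple with repetitions. Hence

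$$|\mathcal D|\le2^{qa+2s}\le2^{\gamma n+o(n)}.$$

**Step 2: Sort a set by its patterns.** Let $A\subseteq Q_a\times Q_s$. For $T\in\mathcal T$ contained in the star $S$, put

$$V_T=\big\{v\in Q_a:\ \{w\in S:(v,w)\in A\}=T\big\}.$$

Then $A$ is the disjoint union of the sets $V_T\times T$. For each star $S$, the sets $V_T$ with $T\subseteq S$ are disjoint. Therefore

$$\sum_{T\in\mathcal T}|V_T|\le2^a\cdot\frac{2^s}{s}=\frac{2^\ell}{s}.$$

**Step 3: Group equal patterns.** We have $\sum_{i<q}\binom ai\le(a+1)^q$. By (F1), any $V\subseteq Q_a$ with more than $(a+1)^q$ points shatters a set $I$ of $q$ coordinates. So $V$ contains $q$ points whose restrictions to $I$ are the $q$ unit vectors. They form a flat by Lemma 4.1(iii) and (iv).

Remove such flats from $V_T$ until at most $(a+1)^q$ points remain, and split the rest into single points. Taking products with $T$ partitions $A$ into at most

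$$K:=\frac{2^\ell}{qs}+2^{2s}(a+1)^q$$

members of $\mathcal D$. The first term is $(1+o(1))2^\ell/(\gamma n)$. Since $\ell=2s+\lceil\sqrt n\rceil$, the second is at most

$$2^{\ell-\sqrt n+\mathcal O(n^{1/3}\log n)}=o(2^\ell/n).$$

This proves the proposition. ∎

### 4.3 Proof of Proposition 3.2

For large $k$, put

$$m=\lceil8k/\log k\rceil,\qquad\Lambda=\sum_{i\le m}\binom ki,\qquad\eta(k)=\log(2k\Lambda^2).$$

Since $2^m\le\Lambda\le(ek/m)^m$, we have

$$2m\le\eta(k)=\mathcal O(k\log\log k/\log k)=o(k).$$

*Proof of (i).* Assume $|U|\ge2^r\cdot2k\Lambda^2$. In particular, $r\le k$. We look for affinely independent prefixes, each of which leaves the same $m$ later coordinates free.

**Step 1: Find many prefixes with many continuations.** For $0\le c\le k$, call $p\in Q_c$ *heavy* if more than $\Lambda$ points of $U$ begin with $p$. The empty prefix is heavy, and no prefix of length $k$ is heavy.

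Assign to each $u\in U$ its longest heavy prefix $p$. Then $u$ begins with a one-bit extension of $p$ that is not heavy. So at most $2\Lambda$ points are assigned to any one prefix, and there are at least $|U|/(2\Lambda)\ge2^rk\Lambda$ heavy prefixes. Their lengths lie in $\{0,\dots,k-1\}$. Hence at least $2^r\Lambda$ of them have a common length $c$.

**Step 2: Find common free coordinates.** For each of these prefixes, the set of its continuations in $U$ has more than $\Lambda$ elements. By (F1), it shatters a set $I\subseteq\{c+1,\dots,k\}$ of size $m$. There are at most $\binom km\le\Lambda$ choices of $I$, so at least $2^r$ prefixes share the same $I$. By Lemma 4.1(i), these include affinely independent points $p_1,\dots,p_r$.

**Step 3: Choose the free coordinates.** By Lemma 4.3, there are $\tau_1,\dots,\tau_r\in\{0,1\}^I$ such that the points $(p_j,\tau_j)$ form a flat. These points are affinely independent because the $p_j$ are. By Step 2, for each $j$ some $u_j\in U$ begins with $p_j$ and satisfies $u_j|_I=\tau_j$. Lemma 4.1(iv), applied with $J=\{1,\dots,c\}\cup I$, shows that $\{u_1,\dots,u_r\}$ is a flat of $r$ points. ∎

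*Proof of (ii).* Draw independent uniform points $u_j=(p_j,\tau_j)\in Q_{k-m}\times Q_m$ for $1\le j\le r$. By Lemma 4.1(i), for $j\ge2$ the point $p_j$ lies in the affine hull of its predecessors with probability at most $2^{j-2}/2^{k-m}$. Since $r\le k-2m$, the $p_j$ are affinely dependent with probability at most $2^{r-k+m}\le2^{-m}$.

Apply Lemma 4.3 conditionally on the $p_j$. The $u_j$ are then distinct and form a flat with probability at least

$$1-2^{-m}-k^{-4}\ge1-k^{-3}.$$

Conditioning on the $u_j$ being distinct can only increase this probability. Under that conditioning, $\{u_1,\dots,u_r\}$ is a uniformly random $r$-element subset of $Q_k$. ∎

## 5 Conclusion and future work

On the Boolean cube, one hidden layer already stores $\Theta(\log N)$ bits per weight. The worst-case width of ReLU and threshold networks is therefore $\Theta(2^n/n^2)$, and so is the worst-case exact cover number. For almost every set, the exact cover number is asymptotic to $2^n/n^2$.

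We have not determined the other leading constants. For worst-case exact covers, our bounds leave the range from 1 to 4. The loss occurs in (3.3), where the word length and the number of addresses per flat must add up to less than $n$. For typical functions, the bounds leave the range from 1 to 2 for threshold networks and from 1 to 3 for ReLU networks.

Our networks are controlled only at the vertices of the cube. The method therefore does not decide whether one hidden layer gains a logarithm in uniform approximation on $[0,1]^d$ for fixed $d\ge2$.
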